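# On a Short Proof of the Characterization of Generalized Linear Quadratic Fractional Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the ratio of a polynomial of degree two and a nonconstant affine function, on the open halfspace where the denominator is positive. Cambini and Carosi proved that quasilinearity and pseudolinearity coincide for such a ratio, and found a canonical form for the ratios having these properties. A short, self-contained proof of their theorem is given. Along a ray leaving the boundary of the halfspace, the ratio has the form $A/t+B+Ct$, where $A$ depends only on the origin of the ray and $C$ only on its direction. Quasilinearity forces $AC\leqslant 0$, and the canonical form follows from this inequality alone. The characterizations by gradient and inertia are also recovered.

**AMS Subject Classifications:** 90C32, 90C26, 26B25

**Key words:** Pseudolinearity, Quasilinearity, Quadratic fractional programming

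## 1. Introduction

Pseudolinear functions retain a property of linear ones that matters in optimization: on a convex set, their local minima and local maxima are all global. It is therefore useful to know which objective functions of quadratic fractional programming are pseudolinear.

Let $f$ be differentiable on an open convex set $X\subseteq\mathbb{R}^n$. The function $f$ is

- *quasiconvex* if $f(w)\leqslant\max\{f(x),f(y)\}$ for all $x,y\in X$ and all $w$ in the segment $[x,y]$;
- *pseudoconvex* if $\nabla f(x)^T(y-x)\geqslant 0$ implies $f(y)\geqslant f(x)$ for all $x,y\in X$.

It is *quasilinear* if both $f$ and $-f$ are quasiconvex, and *pseudolinear* if both are pseudoconvex.

Cambini and Carosi [1, Theorems 7 and 10] studied the ratio of a polynomial of degree two and a nonconstant affine function, on the whole halfspace where the denominator is positive. They showed that the two notions coincide there, and described the functions satisfying them by gradient and inertia conditions and by a canonical form. Their proof starts from a theorem of Crouzeix [3] on quadratic forms restricted to a hyperplane and from the criteria of Diewert, Avriel and Zang [4]. It then studies the equation $Qu=\nabla f(x)$, where $Q$ is the Hessian of the numerator, and treats the possible inertias of $Q$ separately.

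Rapcsák [6] reformulated the theorem and gave another proof. Using that reformulation, Ujvári [8] gave a third proof, which he describes as shorter than the first and less involved than the second. This is the closest earlier work known to us; related results are in [7]. Our account of [6–8] relies on the abstracts of [7, 8], so a step-by-step comparison is made only with [1].

The aim of this paper is to derive the theorem from the fact that $A/t+Ct$ is not monotone on $t>0$ when $AC>0$. Restriction to lines is a standard device [4], and in [1] the function is expanded along a line around a point of its domain. Here the expansion is made around a point where the *denominator vanishes*. The point and the direction then enter the relevant coefficients separately, so they can be varied independently. No criterion for generalized convexity, no pseudoinverse and no classification by inertia is needed to reach the canonical form.

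Section 2 obtains the basic inequality, and Section 3 proves Theorems 7 and 10 of [1] in full. Section 4 deduces, as in [1], the corresponding result when a linear term is added.

## 2. Preliminary results

Throughout Sections 2 and 3,

$$f(x)=\frac{N(x)}{D(x)},\qquad N(x)=\tfrac12x^TQx+q^Tx+q_0,\qquad D(x)=b^Tx+b_0, \tag{1}$$

where $n\geqslant2$, $Q\neq0$ is a symmetric $n\times n$ matrix, $q,b\in\mathbb{R}^n$, $b\neq0$, and $q_0,b_0\in\mathbb{R}$. The domain of $f$ and its boundary are

$$X=\{x\in\mathbb{R}^n: D(x)>0\},\qquad H=\{z\in\mathbb{R}^n: D(z)=0\}.$$

If $z\in H$ and $b^Tv=1$, then $D(z+tv)=t$. Expanding the numerator gives

$$f(z+tv)=\frac{N(z)}{t}+(Qz+q)^Tv+\frac t2\,v^TQv\qquad\forall t>0. \tag{2}$$

Besides quasilinearity, we consider the following condition from [1]:

$$\nabla f(x)^Tv=0\ \Rightarrow\ v^TQv=0\qquad\forall x\in X,\ \forall v\in\mathbb{R}^n. \tag{3}$$

**LEMMA 1.** *If the function $f$ in (1) is quasilinear on $X$, or satisfies (3), then*

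$$N(z)\,v^TQv\leqslant0\qquad\forall z\in H,\ \forall v\in\mathbb{R}^n. \tag{4}$$

*Proof.* Suppose that $N(z)\,v^TQv>0$. After perturbing $v$ slightly and rescaling it, we may assume $b^Tv=1$. By (2), $\phi(t)=f(z+tv)$ equals $A/t+B+Ct$ with $AC>0$. For $t_0=\sqrt{A/C}$ we have

$$\phi(t)-\phi(t_0)=C(t-t_0)^2/t,$$

so $\phi$ has a strict minimum or a strict maximum at $t_0$. Hence $f$ is not quasilinear. Moreover $\nabla f(z+t_0v)^Tv=\phi'(t_0)=0$ while $v^TQv\neq0$, so (3) fails too. □

## 3. Characterization of Generalized Linearity

In the following theorem, condition (iv) is the link between the other four, which are those of [1].

**THEOREM 2.** *For the function $f$ in (1), with $Q\neq0$ and $b\neq0$, these statements are equivalent:*

(i) *$f$ is pseudolinear on $X$;*

(ii) *$f$ is quasilinear on $X$;*

(iii) *the implication (3) holds;*

(iv) *the inequality (4) holds;*

(v) *either $f$ is affine, or there are $\alpha\neq0$, $\beta\in\mathbb{R}$ and $\gamma<0$ such that*

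$$f(x)=\alpha b^Tx+\beta+\frac{\alpha\gamma}{b^Tx+b_0}\qquad\forall x\in X. \tag{5}$$

*Proof.* (i)⇒(ii) This is classical (see [5]). If the maximum of $f$ on $[x,y]$ is attained at a point $w$ other than $x$ and $y$, then $\nabla f(w)^T(x-w)=0$, and pseudoconvexity gives $f(x)\geqslant f(w)$. So the maximum is always attained at an endpoint. The same holds for $-f$.

(ii)⇒(iv) and (iii)⇒(iv) These are Lemma 1.

(iv)⇒(v) Suppose first that $N$ vanishes on $H$, and fix $v$ with $b^Tv=1$. Every $x\in X$ equals $z+tv$, where $t=D(x)$ and $z=x-D(x)v\in H$ are affine functions of $x$. The term $N(z)/t$ in (2) is zero, so $f$ is affine.

Suppose now that $N(z_0)\neq0$ for some $z_0\in H$. Both (iv) and (v) are unaffected by a change of sign of $N$, so we may assume $N(z_0)<0$. We use (4) twice. Taking $z=z_0$ shows that $Q$ is positive semidefinite. Since $Q\neq0$, we can then take $v$ with $v^TQv>0$, which shows that $N\leqslant0$ on $H$.

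Thus, whenever $b^Tw=0$, the polynomial

$$s\mapsto N(z_0+sw)=N(z_0)+s\,(Qz_0+q)^Tw+\tfrac12s^2\,w^TQw$$

is convex and bounded above on $\mathbb{R}$, and hence constant. From $w^TQw=0$ and semidefiniteness we get $Qw=0$, and the coefficient of $s$ then gives $q^Tw=0$. Therefore $q$ and all the columns of the symmetric matrix $Q$ are multiples of $b$, that is, $q=\xi b$ and $Q=2\alpha bb^T$, with $\alpha>0$. Substituting $b^Tx=D(x)-b_0$ in $N$, we obtain

$$N(x)=\alpha D(x)^2+\mu D(x)+N(z_0)$$

for some $\mu\in\mathbb{R}$, the constant term being identified by setting $x=z_0$. Division by $D(x)$ gives (5), with $\beta=\alpha b_0+\mu$ and $\gamma=N(z_0)/\alpha<0$.

(v)⇒(i) and (v)⇒(iii) If $f$ is affine, let $a$ be its gradient and put $\gamma=0$. Otherwise put $a=\alpha b$. In both cases, for all $x,y\in X$,

$$f(y)-f(x)=\Big(1-\frac{\gamma}{D(x)D(y)}\Big)a^T(y-x),\qquad \nabla f(x)=\Big(1-\frac{\gamma}{D(x)^2}\Big)a. \tag{6}$$

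The factors in large parentheses are positive. So $f(y)-f(x)$ and $\nabla f(x)^T(y-x)$ have the same sign, which gives (i). Next, comparing the quadratic terms in $N=fD$ yields

$$Q=ab^T+ba^T. \tag{7}$$

If $\nabla f(x)^Tv=0$, then $a^Tv=0$ by (6), and so $v^TQv=2(a^Tv)(b^Tv)=0$. This is (iii). □

**REMARK 3.** The simplification lies in Lemma 1 and in the step (iv)⇒(v). They replace the route to the canonical form through Propositions 1 and 4, Corollaries 2 and 3, Lemmas 8 and 9 and the indefinite case of Theorem 10 in [1]. The ideas behind (v)⇒(i) are known. Positive proportionality of $f(y)-f(x)$ and $\nabla f(x)^T(y-x)$ is the criterion of Chew and Choo [2], and the monotone dependence of (5) on $b^Tx$ is observed in [1, Section 5].

One condition of [1, Theorem 7] remains, the one on inertia. It is now a consequence of the canonical form. Let $\nu_+(Q)$, $\nu_-(Q)$ and $\nu_0(Q)$ count the positive, negative and zero eigenvalues of $Q$. By Sylvester's law of inertia and the identity

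$$2(cd^T+dc^T)=(c+d)(c+d)^T-(c-d)(c-d)^T,$$

we have $\nu_+(Q)=\nu_-(Q)=1$ exactly when $Q=cd^T+dc^T$ with $c,d$ linearly independent. This factorization is also used in [1]. When it holds,

$$Qu=(d^Tu)c+(c^Tu)d,\qquad u^TQu=2(c^Tu)(d^Tu),\qquad Q(\mathbb{R}^n)=\operatorname{span}\{c,d\}. \tag{8}$$

**COROLLARY 4.** *The function $f$ in (1) satisfies the conditions of Theorem 2 if and only if, for every $x\in X$, the gradient $\nabla f(x)$ is a nonzero element of $Q(\mathbb{R}^n)$ and either*

(a) *$\nu_0(Q)=n-1$, or*

(b) *$\nu_+(Q)=\nu_-(Q)=1$, and $u^TQu=0$ whenever $Qu=\nabla f(x)$.*

*Proof.* ⇒) By (7) and $Q\neq0$ we have $a\neq0$, and by (6) the gradient is a nonzero multiple of $a$. If $a$ and $b$ are parallel, then $Q(\mathbb{R}^n)=\operatorname{span}\{a\}$ contains the gradient and (a) holds. Otherwise (8) applies with $c=a$ and $d=b$. The gradient again lies in $Q(\mathbb{R}^n)$, and $Qu=\nabla f(x)$ forces $a^Tu=0$, so $u^TQu=0$.

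⇐) We verify (3). Let $h=\nabla f(x)$ and $h^Tv=0$. In case (a), $Q$ is a multiple of $hh^T$, so $v^TQv=0$. In case (b), write $h=Qu$ and use (8). Since $u^TQu=0$, we may assume $c^Tu=0$, exchanging $c$ and $d$ if necessary. Then $h$ is a nonzero multiple of $c$, so $c^Tv=0$ and $v^TQv=0$. □

The next example shows how (4) serves as a test.

**EXAMPLE 5.** Let $n=2$ and $D(x)=x_1$.

For $N(x)=x_1^2-1$ we have $N=-1$ on $H$ and $v^TQv=2v_1^2$. So (4) holds, and $x_1-1/x_1$ is pseudolinear on $X$.

For $N(x)=x_1x_2+1$, the inequality fails at $z=0$, $v=(1,1)^T$. This pair exhibits a ray on which quasilinearity is lost: $f(t,t)=t+1/t$.

## 4. Adding a Linear Term

Following [1, Section 4], consider on $X$ the function $g(x)=N(x)/D(x)+c^Tx$, where $c\in\mathbb{R}^n$. We still assume $b\neq0$, but now allow $Q=0$. Put

$$\tilde Q=Q+bc^T+cb^T,\qquad \tilde q=q+b_0c.$$

Theorem 2 gives the following version of [1, Theorem 17], by the same reduction as there.

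**COROLLARY 6.** *The function $g$ is quasilinear on $X$ if and only if it is pseudolinear on $X$. This happens exactly when at least one of the following holds:*

(i) *$g$ is affine;*

(ii) *$\tilde Q=0$;*

(iii) *$\tilde Q=2\alpha bb^T$ and $\tilde q=\xi b$ for some $\alpha\neq0$ and $\xi\in\mathbb{R}$ with $b_0^2<(\xi b_0-q_0)/\alpha$.*

*Proof.* We have $g=\tilde N/D$, where $\tilde N(x)=\frac12x^T\tilde Qx+\tilde q^Tx+q_0$. If $\tilde Q=0$, then

$$g(y)-g(x)=\frac{D(x)}{D(y)}\,\nabla g(x)^T(y-x),$$

so $g$ is pseudolinear and hence quasilinear.

If $\tilde Q\neq0$, Theorem 2 applies to $g$. The function $g$ has the form (5) with $\alpha\neq0$ and some $\beta,\gamma\in\mathbb{R}$ exactly when $\tilde N(x)=\alpha(b^Tx)^2+\xi b^Tx+q_0$ for some $\xi$. In that case $\alpha\gamma$ is the value of $\tilde N$ on $H$, namely $\alpha b_0^2-\xi b_0+q_0$. So $\gamma<0$ is the inequality in (iii). □
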